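\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\SReg}{\mathrm{SReg}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\otil}{\widetilde{O}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\inner}[1]{\langle #1\rangle}

\title{Achieving Several Regret Bounds Simultaneously in Bandits:\\ Tight Trade-offs for Every Dependency Pattern}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bandit learner is often asked to compete with a small benchmark and a large one at the same time. For general policy classes this is expensive. For switching benchmarks and an oblivious adversary, it was recently shown to be free. We determine what happens between these cases. We describe a policy by a table of parameters, and a problem by the \emph{pattern} that records which parameters each round reads. For every pattern, we find the optimal trade-off against both oblivious and adaptive adversaries, up to logarithmic factors and for a fixed number of arms. Against an oblivious adversary, static regret $B$ is compatible with regret $R\geq B$ against all tables exactly when the rounds can be cut into pieces that can each be learned with regret $B$ and whose regrets sum to $R$.

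If every round reads at most $k$ parameters, a single algorithm has static regret $\otil(\sqrt{AT})$ and regret $\otil(S^{k/(k+1)}\sqrt{AT})$ against policies that set or change $S$ parameters, for all $S$ at once and with high probability. Here $A$ is the number of arms and $T$ is the horizon. The exponent $k/(k+1)$ is optimal, even for i.i.d.\ data and linear classifiers. The case $k=1$ contains the switching problem, and simultaneous optimality already fails at $k=2$.
\end{abstract}

\section{Introduction}

In adversarial bandits, a learner picks one of $A$ arms in each of $T$ rounds and sees the loss of that arm only. Its regret is measured against a benchmark class, and the class dictates how much it should explore. Against the best fixed arm, the optimal \emph{static} regret is of order $\sqrt{AT}$. Against a class of $e^S$ policies one can achieve $O(\sqrt{SAT})$, using $\sqrt S$ times more exploration \citep{auer2002}. A learner that does not know which benchmark is relevant would like both guarantees. \citet{foster2020} posed this as the model selection problem for contextual bandits.

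Two opposite answers are known. \citet{marinov2021} showed that, for general classes, static regret $\otil(\sqrt T)$ can force regret of order $S\sqrt T$ against the large class. An adaptive adversary can do this even when the class consists of the arm sequences with $S$ switches. \citet{qian2026} then found that an oblivious adversary is weaker. With deterministic losses and a known number of changes, they obtained optimal static and dynamic regret together, because successful exploration earns negative regret that pays for it. \citet{zhang2026} settled the switching problem by achieving expected regret $\otil(\sqrt{SAT})$ for all $S$ at once.

Thus the size of a class does not determine the price of competing with it. We ask: \emph{what property of a benchmark does determine this price, and what is the price?}

We answer in terms of how decisions share parameters. A policy is a table with $n$ cells. Each round reads some of the cells and converts their contents into an arm by a rule that arrives with the context. A per-user policy reads one cell. A recommender that combines a user's parameters with an item's parameters reads two. An arbitrary finite class reads them all. The sequence of read sets is the \emph{pattern}. A set $Z$ of rounds that reads $d(Z)$ cells in total can be learned in isolation with regret about $\sqrt{|Z|d(Z)}$, which we call its cost. Our results are as follows, for fixed $A$ and up to logarithmic factors.

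\begin{itemize}[leftmargin=16pt]
\item \emph{Every pattern.} Let $\Phi(B)$ be the least total cost of a partition of the rounds into pieces that each cost at most $B$. For $R\geq B\geq\sqrt T$, static regret $B$ and regret $R$ against all tables are jointly achievable against an oblivious adversary if and only if $R\gtrsim\Phi(B)$ (Theorems~\ref{thm:lower} and~\ref{thm:pattern}). A whole nested family of benchmarks can be handled at once. We also determine the trade-off against an adaptive adversary, where small pieces give no advantage (Theorem~\ref{thm:adaptive}).
\item \emph{$k$ reads per round.} Let the pattern be unknown, and let the table start blank and be edited $S$ times during the game, with $S$ also unknown. For $\sqrt T\leq B\leq\sqrt{ST}$, the optimal trade-off is
\[
B^{k-1}R^{k+1}\approx(ST)^k
\]
as long as $R\leq T$ (Theorems~\ref{thm:lowerk} and~\ref{thm:k}). Optimal static regret therefore costs $R\approx S^{k/(k+1)}\sqrt T$.
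\end{itemize}

At $k=1$ we obtain a high-probability form of Zhang's theorem. As $k$ grows, the trade-off approaches $BR\approx ST$, the frontier of Marinov and Zimmert. For every fixed $k\geq2$, obliviousness helps by a polynomial factor, yet simultaneous optimality is impossible. Our lower bounds apply to all algorithms, including those that use the context to decide when to explore.

The upper bounds build on the negative-regret principle of \citet{qian2026} and on the randomized learning rates and budget doubling of \citet{zhang2026}. We show that these ideas apply to any regret bound that is a sum of small parts. The main new step is the converse: when no such decomposition exists, a good table can be hidden from every learner with a small exploration budget. Appendix~\ref{app:related} discusses further related work.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation}
We write $[N]=\{1,\dots,N\}$ and use $\ind\{\cdot\}$ for indicators. We assume $A\geq2$ and $T\geq3$. The notation $\otil(\cdot)$ hides powers of $\log(AnQT/\delta)$, where $n$ and $Q$ are defined below and $\delta$ is a failure probability. Constants may depend on $k$.

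\paragraph{Problem setup}
There are $n$ cells and an alphabet $\Sigma$ of size $Q\geq2$ that contains a blank symbol. The context of round $t$ consists of a read set $e_t\subseteq[n]$ and a rule $F_t:\Sigma^{e_t}\to[A]$. The learner sees the context, plays $a_t\in[A]$, and observes the loss $c_t(a_t)\in[0,1]$. The pattern is $(e_1,\dots,e_T)$.

An oblivious adversary fixes all contexts and losses in advance, possibly at random. This includes i.i.d.\ contexts and noisy losses. An adaptive adversary may choose $F_t$ and $c_t$ as functions of the earlier rounds. Given the contexts, we identify a policy with its arm sequence $u\in[A]^T$. For a class $\Pi$, let
\[
\Reg(\Pi)=\sum_{t=1}^Tc_t(a_t)-\min_{u\in\Pi}\sum_{t=1}^Tc_t(u_t).
\]
The static regret $\SReg$ is the regret against the $A$ constant policies.

\paragraph{Benchmarks}
A table $w\in\Sigma^n$ recommends the arm $F_t(w|_{e_t})$. We use two families of classes, and we add the constant policies to every class.
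\begin{itemize}[leftmargin=16pt]
\item For $V\subseteq[n]$, the class $\Pi[V]$ consists of the tables that are blank outside $V$.
\item For $S\geq1$, the class $\Pi(S)$ consists of the time-varying tables that start blank and receive at most $S$ edits. An edit overwrites one cell just before some round.
\end{itemize}
The class $\Pi(S)$ contains all tables with at most $S$ nonblank cells. If there is a single cell and it stores an arm, then $\Pi(S)$ contains all arm sequences with at most $S-1$ switches.

\paragraph{Complexity of a pattern}
For $V\subseteq[n]$ and $Z\subseteq[T]$, define
\[
d_V(Z)=\min\Big\{|Z|,\ \Big|V\cap\bigcup_{t\in Z}e_t\Big|\Big\},\qquad \cost_V(Z)=\sqrt{|Z|\,d_V(Z)}.
\]
For $B\geq1$, the oblivious and adaptive trade-offs will be governed by
\begin{align*}
\Phi_V(B)&=\min\Big\{\sum_{Z\in\mathcal Z}\cost_V(Z):\ \mathcal Z\text{ partitions }[T],\ \cost_V(Z)\leq B\text{ for all }Z\in\mathcal Z\Big\},\\
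\Psi_V(B)&=\min\Big\{T-|W|+\frac1B\Big(\sum_{Z\in\mathcal Z}\cost_V(Z)\Big)^2:\ W\subseteq[T],\ \mathcal Z\text{ partitions }W\Big\}.
\end{align*}
Cutting every piece into at most $4L^2$ nearly equal parts and applying Cauchy--Schwarz gives
\begin{equation}\label{eq:stable}
\Phi_V(B/L)\leq2L\,\Phi_V(B)\qquad\text{for integers }1\leq L\leq B.
\end{equation}
So a logarithmic change in $B$ changes $\Phi_V$ by only a logarithmic factor.

\paragraph{Paper organization}
Section~\ref{sec:lower} gives the lower bounds. Section~\ref{sec:idea} explains how a learner can exploit small pieces, and Section~\ref{sec:warm} illustrates this with two reads per round. Section~\ref{sec:alg} presents the general algorithm and the upper bounds.

\section{Lower Bounds for Adaptive and Oblivious Adversaries}\label{sec:lower}

In Theorems~\ref{thm:adaptive} and~\ref{thm:lower}, the pattern and the set $V$ are arbitrary, fixed, and known to the learner. The adversary chooses the rules and the losses. We begin with the adaptive case, which serves as the point of comparison.

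\begin{theorem}[Adaptive adversary]\label{thm:adaptive}
Let $B\geq\sqrt T$. If an algorithm has $\E[\SReg]\leq B$ against every adaptive adversary, then some adaptive adversary forces
\[
\E[\Reg(\Pi[V])]=\Omega\big(\Psi_V(B)/\log^2T\big).
\]
Conversely, some algorithm ensures $\SReg=\otil(\sqrt A\,B)$ and $\Reg(\Pi[V])=\otil(\sqrt A\,(B+\Psi_V(B)))$ with probability $1-\delta$ against every adaptive adversary.
\end{theorem}

The lower bound embeds the construction of \citet{marinov2021} in the given pattern. The quantity $\Psi_V$ depends on a partition only through its total cost. Against an oblivious adversary, the costs of the individual pieces matter.

\begin{theorem}[Oblivious adversary]\label{thm:lower}
Let $Q>nT$ and $B\geq1$. If an algorithm has $\E[\SReg]\leq B$ against every oblivious adversary, then some oblivious adversary forces
\[
\E[\Reg(\Pi[V])]\geq\Omega\big(\Phi_V(B)/\log T\big)-32B.
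\]
\end{theorem}

\begin{theorem}[$k$ reads per round]\label{thm:lowerk}
Let $S\leq n$, $Q>ST$ and $B\geq1$. There is a family of i.i.d.\ environments with $|e_t|\leq k$ with the following property. An algorithm with $\E[\SReg]\leq B$ in all of them has, in one of them,
\[
\E[\Reg(\Pi(S))]\geq\frac1{1312}\min\Big\{T,\ \frac{(ST)^{k/(k+1)}}{B^{(k-1)/(k+1)}}\Big\}-32B.
\]
Up to logarithmic factors in both terms, the same holds for linear classifiers. In that version, $\Sigma=\{-1,0,1\}^b$ with $b=\lceil\log_2(ST)\rceil+1$. A context lists cells $v_1,\dots,v_k$ and vectors $\phi_1,\dots,\phi_k\in\mathbb R^b$, and $w$ recommends arm $2$ if $\sum_i\inner{\phi_i,w(v_i)}>0$ and arm $1$ otherwise.
\end{theorem}

The conditions on $Q$ ask only that a cell hold logarithmically many bits.

\begin{proof}[Proof sketch]
Appendix~\ref{app:lower} has the complete proofs. We greedily remove pieces of cost at most $B$, starting with those that are cheapest per round. At some scale $\Delta$, the remaining rounds $W$ satisfy $\Delta|W|\gtrsim\Phi_V(B)/\log T$. Moreover, any $m\leq B\Delta$ cells determine the recommendations in at most $m/\Delta^2$ rounds of $W$.

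On $W$ we use random rules. In the null environment, arm $2$ is worse than arm $1$ by about $\Delta$, so the learner can afford about $B/\Delta$ pulls of it. In the alternative, arm $2$ is better by about $\Delta$ whenever a hidden random table recommends it.

We expand the $\chi^2$ divergence between the two in the number of interacting rounds. Positive semidefiniteness lets us discard the learner's adaptive choice of when to explore. The limit on its pulls lets us stop the expansion at order $B\Delta$. Up to that order, only small sets of cells contribute, and they determine too few rounds to be noticed. Hence the learner behaves as it does under the null and misses a gain of order $\Delta|W|$.
\end{proof}

\section{Opportunities with Small Pieces}\label{sec:idea}

This section and the next are informal. Suppose the rounds split into pieces of cost at most $B$ and total cost $R$. Learning every piece gives regret $R$ against all tables, but it may also lose $R$ against a fixed arm.

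Now learn only a random fraction $\rho=B/R$ of the pieces, and follow a cautious learner, the \emph{incumbent}, on the others. The amount at risk drops to $B$. If the best table beats the incumbent by much more than $R$, the sampled pieces return much more than $B$ in expectation. This profit is negative regret against the small benchmark, so it can finance a doubling of the budget. If no profit appears, the incumbent should be within about $R$ of the best table, and nothing more is needed.

The argument uses two facts. Each piece fits within the budget, so the sample can contain whole pieces. The gains are fixed in advance, so the sample represents the pieces that were not sampled. An adaptive adversary destroys the second fact by removing the gain wherever the learner looks.

\section{Warm-Up: Two Reads per Round}\label{sec:warm}

Take $n/2$ user cells and $n/2$ item cells, and let every user--item pair occur equally often. Learning the whole table costs $\sqrt{nT}$. Divide the users into $H$ equal groups, and do the same for the items. Each pair of groups gives a piece with $T/H^2$ rounds and $n/H$ cells, so its cost is at most $\sqrt{nT/H^3}$. With $H=n^{1/3}$, every piece fits the budget $B=\sqrt T$, and the total cost is at most $R=n^{2/3}\sqrt T$. The excess over $\sqrt{nT}$ arises because each cell is learned $H$ times.

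Here $\rho=B/R$ samples about one piece. This suffices when the gain is spread evenly, but it will probably miss a gain concentrated in a single piece. A larger gain, however, can be captured with a smaller learning rate. Multiplying the tuned rate of a piece by $\lambda\leq1$ reduces its risk to $\lambda B$ and raises its regret against tables to $B/\lambda$. We therefore run \emph{every} piece, with an independent multiplier
\[
\lambda=\min\{1,\rho/U\},\qquad U\sim\mathrm{Unif}(0,1].
\]
Since $\E[\lambda]=\rho(1+\log(1/\rho))$, the total risk remains $\otil(B)$. A gain $G\geq B$ is captured when $\lambda\gtrsim B/G$, which has probability about $\min\{1,G/R\}$. So a total gain well above $R$ is noticed however it is distributed.

\section{General Algorithm}\label{sec:alg}

Fix a logarithmic parameter $\iota$. A \emph{plan} is a partition of $[T]$ in which each piece $Z$ has a finite set of policies $\calE_Z$, a number $K_Z\geq\log|\calE_Z|+2\iota$, and a learning rate $\eta_Z>0$. After seeing the context of a round, the learner must be able to identify its piece, together with $\calE_Z$ and $\eta_Z$. The \emph{learning cost} and \emph{exploration cost} of the piece are
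\[
g_Z=K_Z/\eta_Z,\qquad h_Z=\eta_ZA|Z|.
\]
A piece \emph{fits} $u$ if some policy in $\calE_Z$ agrees with $u$ on $Z$. Pieces of different plans are regarded as distinct.

\begin{definition}
A \emph{$(B,R)$-split} of a class $\Pi$ consists of a main plan and one or more trial plans that satisfy the following.
\begin{enumerate}[label=(S\arabic*),leftmargin=30pt]
\item Every piece of the main plan fits every $u\in\Pi$, and these pieces have $\sum_Z(g_Z+h_Z)\leq R$.
\item In each trial plan, $\sum_Zh_Z\leq R$, and every piece has $g_Z\leq B$ and $h_Z\leq B$.
\item For some $u\in\Pi$ of least total loss, $[T]$ is a disjoint union of pieces from the trial plans that fit $u$ and have $\sum_Zg_Z\leq R$. We call these pieces the \emph{tiles}.
\end{enumerate}
\end{definition}

The learner knows the plans, $B$ and $R$. It does not know $u$ or the tiles.

Let $\Pi_1\subseteq\dots\subseteq\Pi_M$ have $(B,R_m)$-splits with $N$ trial plans in total. Regret never exceeds $T$, so we assume $B\leq T$ and discard classes with $R_m>T$. The algorithm uses EXP4-IX \citep{neu2015}, which is recalled in Appendix~\ref{app:tools}.

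\medskip
\noindent\fbox{\begin{minipage}{0.97\linewidth}
\textbf{Algorithm 1.} For epochs $j=0,1,\dots$, set $B_j=2^jB$ and $\omega_j=\iota B_j$, and start the following learners afresh.
\begin{enumerate}[leftmargin=16pt]
\item \emph{Incumbent (learner $0$).} Take the main plan of the largest $m$ with $R_m\leq B_j$. On each piece, run EXP4-IX with rate $\eta_Z$ and the uniform prior on $\calE_Z$. Let $q_t$ be the arm distribution that it proposes in round $t$. If there is no such $m$, let $q_t$ be uniform.
\item \emph{Challengers (learners $1,\dots,N$).} There is one for each trial plan. If the plan belongs to $\Pi_m$, let $\rho_m=B_j/(NR_m)$. Each piece draws an independent $U_Z\sim\mathrm{Unif}(0,1]$, sets $\lambda_Z=\min\{1,\rho_m/U_Z\}$, and runs EXP4-IX with rate $\lambda_Z\eta_Z$. One expert advises $q_t$ and has prior mass $1-e^{-\iota}$. The remaining mass is shared equally by the experts that advise $\frac12q_t+\frac12\mathbf 1_{u_t}$ for $u\in\calE_Z$, where $\mathbf 1_a$ is the point mass on arm $a$.
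\item \emph{Play.} In round $t$, draw $i_t=0$ with probability $\frac12$, and otherwise draw $i_t$ uniformly from $[N]$. Learner $i_t$ chooses $a_t$, and \emph{only that learner is updated}.
\item \emph{Double.} End the epoch after round $t$ if $\hat P_t:=\sum_{s\leq t}(2\ind\{i_s=0\}-1)\,c_s(a_s)\geq48\omega_j$.
\end{enumerate}
\end{minipage}}
\medskip

Here and in the analysis, sums over $s\leq t$ begin at the start of the current epoch. Note that $q_t$ is defined in every round, whether or not the incumbent plays. The incumbent never sees the challengers' data, so its mistakes are independent of their random rates.

\subsection{Analysis of the Algorithm}

Let $u^m$ be the policy in (S3) for $\Pi_m$, and let $b_s=\inner{q_s,c_s}$. Define the profit over the incumbent and the incumbent's regret by
\[
P_t=\sum_{s\leq t}\big(b_s-c_s(a_s)\big),\qquad Y^m_t=\sum_{s\leq t}\big(b_s-c_s(u^m_s)\big).
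\]
The regret of the algorithm against $u^m$ within the epoch is $Y^m_t-P_t$. The next lemma is proved in Appendix~\ref{app:epoch}.

\begin{lemma}\label{lem:epoch}
Let the adversary be oblivious, $B\geq\sqrt T$, and $\iota\geq\log(11NT^2/\delta)$. With probability at least $1-\delta$, the following hold in every round $t$ of every epoch $j$, for every $m$.
\begin{enumerate}[label=(\alph*)]
\item $|\hat P_t-P_t|\leq\omega_j$ and $P_t\geq-13\omega_j$.
\item If $R_m\leq B_j$, then $Y^m_t\leq7\omega_j$.
\item If $R_m>B_j$, then $Y^m_t=O(N^2\iota^2R_m)$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:master}
Under the conditions of Lemma~\ref{lem:epoch}, with probability at least $1-\delta$, Algorithm~1 ensures
\[
\Reg(\Pi_m)=O(\iota B+N^2\iota^3R_m)\qquad\text{for all }m\in[M].
\]
\end{theorem}

\begin{proof}
Fix $m$. At most $\iota$ epochs have $B_j<R_m$. By (a) and (c), each contributes $O(N^2\iota^2R_m)$.

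Now consider the epochs with $B_j\geq R_m$. If such an epoch is not the last one, it ends with $P_t\geq47\omega_j$, so by (b) it contributes at most $-40\omega_j$. The last epoch $J$ contributes at most $20\omega_J=40\omega_{J-1}$. Hence, if there are at least two such epochs, their total is nonpositive. If there is exactly one, then $B_J\leq\max\{B,2R_m\}$ and it contributes $O(\iota B+\iota R_m)$.
\end{proof}

\subsection{Optimal Trade-offs}

It remains to construct splits, which we do in Appendix~\ref{app:splits}. For a known pattern, the partition that defines $\Phi_V(B)$ serves as both the main plan and the trial plan.

\begin{theorem}[Every pattern]\label{thm:pattern}
Let the pattern and the sets $V_1\subseteq\dots\subseteq V_M$ be known, and let $B\geq\sqrt T$. There is an algorithm that, against any oblivious adversary and with probability at least $1-\delta$, ensures
\[
\SReg=\otil(\sqrt A\,B)\quad\text{and}\quad\Reg(\Pi[V_m])=\otil\Big(\sqrt A\,\big(B+\Phi_{V_m}(B)\big)\Big)\ \text{ for all }m\in[M].
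\]
\end{theorem}

Every class contains the constant policies, so the smallest of an algorithm's guarantees also bounds its static regret. Theorems~\ref{thm:lower} and~\ref{thm:pattern}, together with \eqref{eq:stable}, therefore describe all achievable guarantees.

\begin{corollary}
Fix $A$, a known pattern, and $Q>nT$. Up to logarithmic factors, bounds $\E[\Reg(\Pi[V_m])]\leq R_m$ with $R_1,\dots,R_M\geq\sqrt T$ are jointly achievable against oblivious adversaries if and only if
\[
R_m\geq\Phi_{V_m}\big(\min_lR_l\big)\qquad\text{for all }m.
\]
\end{corollary}

With $M=1$ and the standard $\Omega(\sqrt T)$ lower bound, the minimax regret of $\Pi[V]$ alone is $\sqrt T+\Phi_V(\infty)$, up to logarithms. It can be combined with optimal static regret exactly when $\Phi_V(\sqrt T)=\otil(\sqrt T+\Phi_V(\infty))$.

For an unknown pattern with $k$ reads, we form the groups of Section~\ref{sec:warm} by hashing the cells. Edits at unknown times are handled by trial plans at all dyadic lengths.

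\begin{theorem}[$k$ reads per round]\label{thm:k}
Let $|e_t|\leq k$ for all $t$, and let $B\geq\sqrt{AT}$. There is an algorithm that knows neither the pattern nor $S$ and that, against any oblivious adversary and with probability at least $1-\delta$, ensures
\[
\Reg(\Pi(S))=\otil\Big(B+\frac{(SAT)^{k/(k+1)}}{B^{(k-1)/(k+1)}}\Big)\qquad\text{for all }S\geq1.
\]
In particular, $\SReg=\otil(\sqrt{AT})$ and $\Reg(\Pi(S))=\otil(S^{k/(k+1)}\sqrt{AT})$ are achievable simultaneously for all $S$.
\end{theorem}

By Theorem~\ref{thm:lowerk}, the dependence on $S$, $T$ and $B$ is optimal up to logarithms.

\section{Conclusion}

For table policies and an oblivious adversary, dividing the problem into affordable pieces is an optimal way to compete with several benchmarks. Switching benchmarks are free because they can be divided without loss. Once two parameters interact, division repeats work, and no algorithm can avoid the resulting price.

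Several questions remain. Our bounds are tight only up to logarithms and factors polynomial in $A$, and our algorithms do not run in polynomial time in general. The characterization takes the worst case over rules, so a particular rule may be easier than its pattern suggests. It also assumes a known pattern, and we do not know when $\Phi_V(B)$ can be matched if the pattern is revealed online.

\appendix

\section{Related Work}\label{app:related}

The closest works are \citet{marinov2021}, \citet{qian2026} and \citet{zhang2026}. Marinov and Zimmert determine the worst-case frontier in terms of class size. Their matching lower bounds hold for adaptive adversaries, and for proper algorithms on stochastic data. For improper algorithms on stochastic data, they rule out the rates requested by \citet{foster2020} without obtaining the whole frontier.

Zhang combines a main learner with subroutines on dyadic intervals. The subroutines use random learning rates and implicit exploration, and the main learning rate doubles once they have accumulated enough improvement. Algorithm~1 follows this design, with arbitrary pieces and policy classes in place of intervals and arms. The switching case of Theorem~\ref{thm:k}, in expectation, is Zhang's result. Randomly scheduled exploration appears earlier in \citet{auer2019} and \citet{wei2021}. Protecting a baseline by giving it most of the weight goes back to \citet{evendar2008}. \citet{rumi2026} adapt to the number of switches in unconstrained linear bandits.

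Corralling \citep{agarwal2017} combines arbitrary bandit algorithms, but does not use their internal structure. Pareto frontiers for other bandit problems are given by \citet{lattimore2015} and \citet{zhu2022}. For stochastic problems with linear mean losses, \citet{foster2019} and \citet{muthukumar2022} select models through misspecification tests. Our upper bounds place no model on the losses.

Several of our tools come from other areas. Restricting attention to the queries answered by a small random set of cells is the cell-sampling argument of \citet{siegel2004}, who also used expansion to build highly independent hash functions. Hashing each coordinate of a tuple is used for parallel joins by \citet{afrati2010}. Lemma~\ref{lem:plant} is a second-moment argument \citep{ingster2003}, and its truncated series resembles the low-degree likelihood ratio \citep{kunisky2019}. In our setting the truncation comes from the exploration budget, so the conclusion is information-theoretic. Hiding a halfspace behind a periodic signal is a device from hardness results for agnostic learning, such as \citet{dkr2023}.

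\section{Proofs of Theorems~\ref{thm:adaptive}--\ref{thm:lowerk}}\label{app:lower}

In all the constructions, every arm other than arm $2$ has loss $1/2$. The \emph{gain} of a player is the total loss of arm $1$ minus the player's total loss.

\subsection{Peeling a Pattern}

Call $\Delta=2^{-i}$, for $0\leq i\leq\lceil\log_2T\rceil$, a \emph{scale}. Let $I=O(\log T)$ be the number of scales. Call a round \emph{active} if $e_t\cap V\neq\emptyset$. The inactive rounds form a piece of cost zero.

\begin{lemma}\label{lem:peel}
For each $B\in[1,\infty]$ there are sets $W_\Delta$ of active rounds, one for each scale, such that:
\begin{enumerate}[label=(\alph*)]
\item For every $V'\subseteq V$ with $|V'|\leq B\Delta$, at most $|V'|/\Delta^2$ rounds $t\in W_\Delta$ have $e_t\cap V\subseteq V'$.
\item The active rounds are partitioned into groups $D_\Delta\subseteq W_\Delta$. Each $D_\Delta$ can be partitioned into pieces of cost at most $B$ and total cost at most $2\Delta|W_\Delta|$.
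\end{enumerate}
\end{lemma}

\begin{proof}
Start with all active rounds and process the scales in increasing order. At scale $\Delta$, look for a nonempty $V'\subseteq V$ with $|V'|\leq B\Delta$ such that at least $|V'|/\Delta^2$ remaining rounds have $e_t\cap V\subseteq V'$. If there is one, remove exactly $|V'|/\Delta^2$ of these rounds as a piece $Z$. Then
\[
\cost_V(Z)\leq\Delta|Z|=|V'|/\Delta\leq B.
\]
Repeat until no such $V'$ exists, and let $W_\Delta$ be the set of remaining rounds. This gives (a).

Nothing is removed at the smallest scale, where $\Delta^{-2}>T$. For $\Delta<1$, let $D_\Delta=W_\Delta\setminus W_{2\Delta}$, with the pieces removed at scale $2\Delta$. Let $D_1=W_1$, cut into singletons. This gives (b).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:adaptive}}

\paragraph{Lower bound.}
Apply Lemma~\ref{lem:peel} with $\infty$ in place of $B$, and let
\[
y=\max_\Delta\min\big\{|W_\Delta|,\ (\Delta|W_\Delta|)^2/B\big\}.
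\]
In the definition of $\Psi_V$, omit the groups $D_\Delta$ with $|W_\Delta|\leq y$. Each other group has total cost at most $2\sqrt{yB}$. Hence $\Psi_V(B)\leq Iy+4I^2y$, and it suffices to force regret $\Omega(y)$.

Let $\Delta$ attain the maximum, and let $W=W_\Delta$. By Lemma~\ref{lem:peel}(a) and Hall's theorem, we can assign each $t\in W$ to a cell of $e_t\cap V$ so that no cell receives more than $\Delta^{-2}$ rounds. The rule recommends arm $2$ if the assigned cell is nonblank, and arm $1$ otherwise.

Give the cells independent uniform hidden signs $s_v$. Let $\mu_v$ be the posterior mean of $s_v$ given the learner's observations. A cell is \emph{live} until $|\mu_v|\geq1/4$ first holds. Put
\[
\beta=\min\{1/8,\ \Delta^2|W|/(1280B)\}.
\]
In a round assigned to a live cell $v$, arm $2$ has a Bernoulli loss with mean $1/2+\beta-2\beta s_v$. In all other rounds its loss is $1/2$.

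Given the observations, a pull of arm $2$ in a live round has expected gain at most $-\beta/2$. So the learner's expected gain is nonpositive, and it makes at most $2B/\beta$ such pulls in expectation. Each such pull changes $\mu_v$ by a martingale increment with conditional variance
\[
\mathrm{Cov}(s_v,c_t(2))^2/\mathrm{Var}(c_t(2))\leq(2\beta)^2/(1/5)=20\beta^2.
\]
Thus $\E\sum_v\mu_v^2\leq40\beta B$ at the end, and at most $640\beta B$ cells cease to be live in expectation. The expected number of live rounds is therefore at least $|W|-640\beta B/\Delta^2\geq|W|/2$.

Consider the table that is nonblank exactly at the cells $v\in V$ with $s_v=1$. In a live round its conditional expected gain is $\beta(1+\mu_v)/2\geq3\beta/8$. The expected regret is thus at least $3\beta|W|/16=\Omega(y)$.

\paragraph{Upper bound.}
Take $W$ and $\mathcal Z$ attaining $\Psi_V(B)$, and let $C$ be the total cost of $\mathcal Z$. Group the pieces of positive cost by the value of $\cost_V(Z)/|Z|$, rounded up to a scale $\Delta$. If group $\Delta$ has $T_\Delta$ rounds, then $\sum_\Delta\Delta T_\Delta\leq2C$, and the values $d_V(Z)$ in the group sum to at most $\Delta^2T_\Delta$.

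On a piece, a table is specified either by the cells that are read or by the arms that are played. So at most $(AQ)^{\Delta^2T_\Delta}$ experts represent all tables on group $\Delta$. Run EXP4-IX on this group with half of the prior uniform on these experts, half uniform on the constants, and rate
\[
\eta=A^{-1/2}\max\big\{\Delta\min\{1,B/C\},\ T^{-1/2}\big\}.
\]
Apply Lemmas~\ref{lem:conc} and~\ref{lem:exp4} with a union bound weighted by the prior. On this group, the regret against every constant is
\[
\otil(1+1/\eta+\eta AT_\Delta)=\otil\big(\sqrt{AT}+\sqrt A\,\Delta T_\Delta\min\{1,B/C\}\big).
\]
Against every table there is an additional $\otil(\Delta^2T_\Delta/\eta)=\otil(\sqrt A\,\Delta T_\Delta\max\{1,C/B\})$.

On the remaining rounds, run EXP4-IX with rate $1/\sqrt{AT}$ over the constants and the blank table. The blank table loses at most $T-|W|$ to any table on these rounds. Summing over the groups and using $C\leq B+C^2/B$ finishes the proof. \qed

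\subsection{Hiding a Table}

Let $\Sigma'\subseteq\Sigma$ have at least $|V|T$ symbols. Let $\mu$ be uniform on the tables with entries in $\Sigma'$ on $V$ and blanks elsewhere. For two such tables, let $X(w,w')$ be the number of cells in $V$ on which they agree.

\begin{lemma}\label{lem:plant}
Let the contexts be independent across rounds. Fix $W\subseteq[T]$, $B\geq1$, $\Delta\in(0,1]$ and $r\in(0,1/2]$. For $t\in W$, let $\sigma_t(w)\in[-1,1]$ be a function of $w$ and the context of round $t$, and put $\Gamma_t(w,w')=\E[\sigma_t(w)\sigma_t(w')]$. Suppose that, for all $w,w'$ in the support of $\mu$:
\begin{enumerate}[label=(\roman*)]
\item For $t\in W$, $\PP(F_t(w|_{e_t})=2)=1/2$ and $\E[\sigma_t(w)\ind\{F_t(w|_{e_t})=2\}]\geq r$.
\item $\Lambda(w,w'):=\sum_{t\in W}|\Gamma_t(w,w')|\leq(X(w,w')+1)/\Delta^2$ whenever $X(w,w')\leq B\Delta$.
\end{enumerate}
Put $\beta=r^2\Delta/41$. In rounds $t\in W$, give arm $2$ a Bernoulli loss with mean $p=1/2+r\beta$ in environment $0$, and with mean $p-\beta\sigma_t(w)$ in environment $w$. Outside $W$ its loss is $1/2$. If an algorithm has $\E[\SReg]\leq B$ in environment $0$, then for some $w$ its expected regret against the table $w$ in environment $w$ is at least
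\[
\frac{r^3\Delta|W|}{164}-\frac{8B}{r^2}.
\]
\end{lemma}

\begin{proof}
A \emph{pull} means a play of arm $2$ in a round of $W$. Let $n_0=\lceil8B/(r^2\beta)\rceil$, and let $\mathcal A$ be the event that there are at least $n_0$ pulls. Each pull costs $r\beta$ in environment $0$, so $\PP_0(\mathcal A)\leq r/8$. We will show that $\PP_\mu(\mathcal A)\leq r/4$, where $\PP_\mu$ is the mixture over $w\sim\mu$. For this purpose we may stop the algorithm from pulling after $n_0$ pulls, since that changes neither probability.

\paragraph{A recursion for the second moment.}
Include the algorithm's random seed in the history. The likelihood ratio of environment $w$ to environment $0$ after $t$ rounds is
\[
L_t(w)=\prod_{\text{pulls }s\leq t}\big(1-\beta\sigma_s(w)\zeta_s\big),\qquad\zeta_s=\frac{c_s(2)-p}{p(1-p)}.
\]
Let $\kappa=\beta^2/(p(1-p))\leq5\beta^2$. Under $\PP_0$, given the past, the current context and the current action, a pull at time $t$ multiplies $L_{t-1}(w)L_{t-1}(w')$ by a factor with mean $1+\kappa\sigma_t(w)\sigma_t(w')$.

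Let $w,w'\sim\mu$ be independent of each other and of the history. For a positive semidefinite kernel $G$ on tables, define
\[
\mathcal M_t(G)=\E_0\E_{w,w'}\big[G(w,w')L_t(w)L_t(w')\big].
\]
For $t\in W$,
\[
\mathcal M_t(G)-\mathcal M_{t-1}(G)=\kappa\,\E_0\Big[\ind\{a_t=2\}\,\E_{w,w'}\big[G(w,w')\,L_{t-1}(w)\sigma_t(w)\,L_{t-1}(w')\sigma_t(w')\big]\Big].
\]
The inner expectation is nonnegative because $G$ is positive semidefinite, so we may drop the indicator. The context of round $t$ is independent of $L_{t-1}$. Averaging over it and summing over rounds gives
\begin{equation}\label{eq:rec}
\mathcal M_t(G)\leq\E_{w,w'}[G]+\kappa\sum_{s\in W,\,s\leq t}\mathcal M_{s-1}(G\Gamma_s).
\end{equation}
The pointwise product $G\Gamma_s$ is again positive semidefinite, so \eqref{eq:rec} can be iterated.

\paragraph{Stopping the recursion.}
Let $J=\lfloor B\Delta\rfloor+1$. Then $\kappa n_0\leq40B\beta/r^2+5\beta^2\leq B\Delta\leq J$. For fixed $w,w'$, the product $L_t(w)L_t(w')$, divided by $1+\kappa$ for each pull so far, is a nonnegative supermartingale under $\PP_0$. Hence
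\[
\mathcal M_t(G)\leq(1+\kappa)^{n_0}\E_{w,w'}|G|\leq e^J\,\E_{w,w'}|G|.
\]
Start from $G\equiv1$, apply \eqref{eq:rec} $J$ times, and use this bound on the remainder. Since $\sum_{t_1>\dots>t_j}|\Gamma_{t_1}\cdots\Gamma_{t_j}|\leq\Lambda^j/j!$, we obtain
\begin{equation}\label{eq:chi}
\chi^2(\PP_\mu\,\|\,\PP_0)=\mathcal M_T(1)-1\leq\sum_{j=1}^J\frac{(e\kappa)^j\,\E[\Lambda^j]}{j!}.
\end{equation}

\paragraph{Bounding the moments.}
The variable $X$ is binomial with mean at most $1/T$. Thus $\PP(X\geq J)\leq T^{-J}$. Its factorial moments are at most $1$, so $\E[X^i]$ is at most the $i$th Bell number, which is at most $i!$. It follows that $\E[(X+1)^j]\leq2^jj!$. Using (ii) and $\Lambda\leq T$, for $1\leq j\leq J$ we get
\[
\E[\Lambda^j]\leq\Delta^{-2j}\,2^jj!+T^{j-J}\leq j!\,(3/\Delta^2)^j.
\]
Since $3\kappa/\Delta^2\leq15r^4/41^2\leq r^2/400$, the sum in \eqref{eq:chi} is at most $r^2/16$. The total variation distance is at most $\frac12\sqrt{\chi^2}\leq r/8$. Therefore $\PP_\mu(\mathcal A)\leq r/4$.

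\paragraph{The regret.}
Return to the original algorithm under $\PP_\mu$. Each pull has expected gain at most $\beta$, so the expected gain of the algorithm is at most
\[
\beta(n_0-1)+\beta|W|\,\PP_\mu(\mathcal A)\leq8B/r^2+r\beta|W|/4.
\]
By (i), the expected gain of the table $w$ is at least $(r\beta-r\beta/2)|W|$. Subtracting proves the bound on average over $w$, and hence for some $w$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

By Lemma~\ref{lem:peel}(b), $\Phi_V(B)\leq\sum_\Delta2\Delta|W_\Delta|$. Choose a scale with $\Delta|W_\Delta|\geq\Phi_V(B)/(2I)$, and let $W=W_\Delta$.

Independently for $t\in W$, let $F_t$ be a uniformly random function from the contents of $e_t\cap V$ to $\{1,2\}$. Fix the other rules arbitrarily. Let $\sigma_t(w)=1$ if $w$ recommends arm $2$, and $\sigma_t(w)=-1$ otherwise. Condition (i) holds with $r=1/2$. Also, $\Gamma_t(w,w')$ is the indicator that $w$ and $w'$ agree on $e_t\cap V$. Applying Lemma~\ref{lem:peel}(a) to the set of cells where they agree gives (ii). Lemma~\ref{lem:plant} now yields regret at least $\Delta|W|/1312-32B$. \qed

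\subsection{Proof of Theorem~\ref{thm:lowerk}}

Let $V=[S]$ and $W=[T]$. Each round reads $k$ independent uniform cells $v_1,\dots,v_k$ of $V$, with repetitions allowed. Two tables agree on all of them with probability $(X/S)^k$. Choose
\[
\Delta=\min\Big\{1,\ \Big(\frac{S^k}{TB^{k-1}}\Big)^{1/(k+1)}\Big\}.
\]
Then $\Delta T$ equals the minimum in the theorem. For $X\leq B\Delta$,
\begin{equation}\label{eq:dens}
T(X/S)^k\leq XT(B\Delta)^{k-1}/S^k\leq X/\Delta^2.
\end{equation}
With the random rules of the previous proof, $\Lambda=T(X/S)^k$. Lemma~\ref{lem:plant} with $r=1/2$ gives the first claim.

\paragraph{Linear classifiers.}
Take $\Sigma'=\{1\}\times\{-1,1\}^{b-1}$, and let $\phi=(\phi_1,\dots,\phi_k)$ be standard Gaussian. Write $\theta=(w(v_1),\dots,w(v_k))$, and define $\theta'$ from $w'$ in the same way. Put $\nu=\sqrt{\log T}$ and $\sigma_t(w)=\sin(\nu\inner{\phi,\theta})$. Given the cells,
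\[
\E_\phi[\sigma_t(w)\sigma_t(w')]=\tfrac12\big(e^{-\nu^2\|\theta-\theta'\|^2/2}-e^{-\nu^2\|\theta+\theta'\|^2/2}\big).
\]
If $\theta\neq\theta'$, both squared norms are at least $4$, so this is at most $1/T$ in absolute value. Hence $\Lambda\leq T(X/S)^k+1$, and \eqref{eq:dens} gives (ii).

For (i), let $\xi$ be standard normal and let $f(s)=\E[\sin(s\xi)\ind\{\xi>0\}]$. Integration by parts gives $f'(s)=(2\pi)^{-1/2}-sf(s)$. So for $s\geq1$,
\[
f(s)=\frac1{\sqrt{2\pi}}\int_0^se^{(x^2-s^2)/2}\,dx\geq\frac1{\sqrt{2\pi}}\int_0^se^{-s(s-x)}\,dx\geq\frac1{4s}.
\]
Thus (i) holds with $r=1/(4\nu\sqrt{kb})$, and Lemma~\ref{lem:plant} gives the second claim. \qed

\section{Concentration Inequalities and EXP4-IX}\label{app:tools}

The facts in this appendix are standard. We state them in the form that we use.

\begin{lemma}\label{lem:conc}
Let $\iota\geq1$. Each of the following holds with probability at least $1-e^{-\iota}$.
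\begin{enumerate}[label=(\alph*)]
\item If $D_s$ are supermartingale differences, each lying in a predictable interval of length $2$, then $\sum_{s\leq t}D_s\leq\sqrt{2T\iota}$ for all $t\leq T$.
\item If $z_s\in[0,1]$ are adapted, then $\sum_{s\leq t}z_s\leq2\sum_{s\leq t}\E[z_s\mid\text{past}]+\iota$ for all $t$.
\item If $z_s\in[0,1]$ are independent and $\sum_s\E[z_s]\geq4\iota$, then $\sum_sz_s\geq1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is the maximal Azuma--Hoeffding inequality. Part (b) follows from $\E[e^z]\leq e^{2\E[z]}$ and Ville's inequality. Part (c) follows from $\E[e^{-z}]\leq e^{-\E[z]/2}$ and Markov's inequality.
\end{proof}

EXP4-IX takes a rate $\eta>0$ and a prior $\pi$ on experts. In round $s$, expert $\xi$ advises an arm distribution $\xi_s$. The algorithm weights $\xi$ in proportion to $\pi(\xi)\exp(-\eta\sum_{s'<s}\inner{\xi_{s'},\hat c_{s'}})$, draws $a_s$ from the weighted average $p_s$ of the advice, and sets
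\[
\hat c_s(a)=\frac{c_s(a)\ind\{a_s=a\}}{p_s(a)+\eta}.
\]
Put $z_s=\eta\hat c_s(a_s)$. Then $z_s\in[0,1]$, and its conditional mean is at most $\eta A$. In the next lemma, sums run over the rounds in which this copy of the algorithm plays.

\begin{lemma}[\citealp{neu2015}]\label{lem:exp4}
For every expert $\xi$ and every $t$,
\begin{equation}\label{eq:hedge}
\sum_{s\leq t}c_s(a_s)\leq\sum_{s\leq t}\inner{\xi_s,\hat c_s}+\frac{\log(1/\pi(\xi))}\eta+\frac32\sum_{s\leq t}z_s.
\end{equation}
For a fixed expert and any $x>0$, with probability at least $1-e^{-x}$,
\begin{equation}\label{eq:ix}
\sum_{s\leq t}\inner{\xi_s,\hat c_s-c_s}\leq x/\eta\qquad\text{for all }t.
\end{equation}
Both statements hold against adaptive adversaries.
\end{lemma}

\begin{proof}
Under the weights on experts, $\inner{\xi_s,\hat c_s}$ has mean $p_s(a_s)\hat c_s(a_s)=c_s(a_s)-z_s$. Its second moment is at most $p_s(a_s)\hat c_s(a_s)^2\leq z_s/\eta$. The usual exponential-weights bound for nonnegative losses gives \eqref{eq:hedge}.

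For \eqref{eq:ix}, let $y=\eta\xi_s(a_s)c_s(a_s)/p_s(a_s)$. Then $\eta\inner{\xi_s,\hat c_s}\leq y/(1+y)\leq\log(1+y)$, and $y$ has conditional mean at most $\eta\inner{\xi_s,c_s}$. So $\exp(\eta\sum_{s\leq t}\inner{\xi_s,\hat c_s-c_s})$ is a supermartingale, and Ville's inequality applies.
\end{proof}

\section{Guarantees within an Epoch (Lemma~\ref{lem:epoch})}\label{app:epoch}

Fix the contexts and losses. The policies $u^m$ and their tiles are then fixed. Condition on the history before epoch $j$, and write $\omega=\omega_j$. Note that $\iota\geq2$, and that $\sqrt{2T\iota}$, $\iota B$ and $\iota$ are all at most $\omega$.

We analyze the process in which the epoch continues to round $T$ without stopping. It agrees with the actual process until the epoch ends. Let $\calG$ be generated by all the indices $i_s$ and all the incumbent's actions in this process. The whole sequence $(q_s)$ is $\calG$-measurable, and \emph{the variables $U_Z$ are independent of $\calG$}.

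Each use of Lemma~\ref{lem:conc} or of \eqref{eq:ix} below fails with probability at most $e^{-\iota}$. We count these events at the end.

\paragraph{The exploration cost.}
We have $\rho_m\geq1/(NT)$. If $\rho_m<1$, then $\E[\lambda_Z]=\rho_m(1+\log(1/\rho_m))$. So $\E[\lambda_Z]\leq\iota\rho_m$ in all cases. By (S2), the sum of $\lambda_Zh_Z$ over all trial pieces has mean at most $\omega$, and its terms are independent and lie in $[0,B]$. Lemma~\ref{lem:conc}(b) gives $\sum_Z\lambda_Zh_Z\leq3\omega$. Applying it again to the quantities $z_s$ of the challengers gives
\begin{equation}\label{eq:explore}
\frac32\sum_{s:\,i_s\neq0}z_s\leq3\sum_Z\lambda_Zh_Z+\frac32\iota\leq9\omega+\frac32\iota.
\end{equation}

\paragraph{A lower bound on the profit.}
Fix an arm sequence $u$. For a piece $Z$ of trial plan $i$, define
\[
G_{Z,t}=\sum_{s\leq t,\ s\in Z}\ind\{i_s=i\}\big(b_s-c_s(u_s)\big).
\]
Let $\calS$ be a set of at most $T$ trial pieces that fit $u$, chosen as a function of $\calG$ and $(U_Z)$. We claim that
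\begin{equation}\label{eq:profit}
P_t\geq\sum_{Z\in\calS}\Big(\frac{G_{Z,t}}2-\frac{g_Z}{\lambda_Z}\Big)-13\omega\qquad\text{for all }t.
\end{equation}

Condition on $\calG$ and $(U_Z)$, so that only the challengers' arm draws remain random. For $Z\in\calS$, apply \eqref{eq:hedge} and \eqref{eq:ix}, with $x=\iota$, to the expert $\frac12q_s+\frac12\mathbf 1_{u_s}$. Its prior mass is $e^{-\iota}/|\calE_Z|$. Summing over the rounds played by this piece,
\[
\sum_s\big(b_s-c_s(a_s)\big)\geq\frac{G_{Z,t}}2-\frac{g_Z}{\lambda_Z}-\frac32\sum_sz_s.
\]

For every other trial piece, apply \eqref{eq:hedge} to the expert $q_s$. By (S2), $\eta_Z\geq1/B$, and so $\lambda_Z\eta_Z\geq\min\{1,\rho_m\}/B\geq1/(NT)$. At most $T$ pieces ever play. Their prior terms therefore sum to at most $2e^{-\iota}NT^2\leq1$. Every challenger has $p_s\geq q_s/2$, so $\inner{q_s,\hat c_s}$ lies in $[0,2]$, and its conditional mean is at most $b_s$. A single use of Lemma~\ref{lem:conc}(a), over all these pieces together, replaces $\inner{q_s,\hat c_s}$ by $b_s$ at a cost of $\omega$.

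Finally, without the conditioning, Lemma~\ref{lem:conc}(a) shows that the incumbent's own rounds contribute at least $-\omega$ to $P_t$. Together with \eqref{eq:explore}, the error terms total at most $11\omega+\frac32\iota+1\leq13\omega$. This proves \eqref{eq:profit}.

\paragraph{Proof of (a).}
The difference $\hat P_t-P_t=\sum_{s\leq t}(2\ind\{i_s=0\}c_s(a_s)-b_s)$ is a martingale. Lemma~\ref{lem:conc}(a) bounds its absolute value by $\omega$. The second claim is \eqref{eq:profit} with $\calS=\emptyset$.

\paragraph{Proof of (b).}
The incumbent uses the main plan of a class $\Pi_{m'}\supseteq\Pi_m$ with $R_{m'}\leq B_j$. By (S1), every piece of this plan fits $u^m$. Apply Lemma~\ref{lem:exp4} to each piece, and Lemma~\ref{lem:conc}(b) to all of them together, to get
\[
\sum_{s\leq t}\ind\{i_s=0\}\big(c_s(a_s)-c_s(u^m_s)\big)\leq\sum_Zg_Z+3\sum_Zh_Z+\frac32\iota\leq3\omega.
\]
The difference between $Y^m_t$ and twice the left side is a martingale to which Lemma~\ref{lem:conc}(a) applies. Hence $Y^m_t\leq7\omega$.

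\paragraph{Proof of (c).}
Take $u=u^m$ and $\rho=\rho_m<1$. Let $Y'_t=\sum_{\text{tiles }Z}G_{Z,t}$. Each round belongs to exactly one tile, and the challenger that owns this tile is selected with probability $1/(2N)$. So $Y^m_t/(2N)-Y'_t$ is a martingale, and Lemma~\ref{lem:conc}(a) gives
\begin{equation}\label{eq:thin}
Y^m_t\leq2N(Y'_t+\omega)\qquad\text{for all }t.
\end{equation}
Let $\tau$ be the first round with $Y'_\tau\geq y_*:=1000N\iota^2R_m$. We show that, if $\tau$ exists, the epoch ends no later than $\tau$. Then $Y'_t\leq y_*+1$ throughout the actual epoch, and (c) follows from \eqref{eq:thin} and $\omega\leq\iota R_m$.

Condition on $\calG$. This fixes $\tau$ and the gains $G_Z:=G_{Z,\tau}$, while the $U_Z$ remain independent and uniform. Put $\Theta=248\omega$. Call a tile \emph{heavy} if $G_Z\geq4g_Z$. By (S3),
\begin{equation}\label{eq:heavy}
\sum_{\text{heavy }Z}G_Z\geq y_*-4R_m\geq992N\iota^2R_m=4\iota\Theta/\rho.
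\end{equation}
Let $\calS$ consist of the heavy tiles with $\lambda_Z\geq4g_Z/G_Z$. A heavy tile belongs to $\calS$ with probability $\min\{1,\rho G_Z/(4g_Z)\}$. For heavy $Z$, define the independent variables
\[
y_Z=\min\{1,G_Z/\Theta\}\,\ind\{Z\in\calS\}.
\]
We have $\E[y_Z]\geq\min\{1,\rho G_Z/\Theta\}$. When $G_Z\leq\Theta$, this follows from $G_Z\geq4g_Z$. When $G_Z>\Theta$, it follows from $4g_Z\leq4B\leq\Theta$.

If some heavy tile has $\rho G_Z\geq\Theta$, then $y_Z=1$ almost surely. Otherwise \eqref{eq:heavy} gives $\sum_Z\E[y_Z]\geq4\iota$, and Lemma~\ref{lem:conc}(c) gives $\sum_Zy_Z\geq1$. In both cases $\sum_{Z\in\calS}G_Z\geq\Theta$.

Each $Z\in\calS$ has $g_Z/\lambda_Z\leq G_Z/4$. So \eqref{eq:profit} gives $P_\tau\geq\Theta/4-13\omega=49\omega$. By (a), $\hat P_\tau\geq48\omega$, and the epoch has ended by round $\tau$.

\paragraph{Union bound.}
In each epoch we used at most $6$ events that do not depend on $m$, and at most $T+4$ events for each $m$. There are at most $T$ epochs, and $M\leq N$. The total failure probability is at most $11NT^2e^{-\iota}\leq\delta$. \qed

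\section{Constructing the Splits (Theorems~\ref{thm:pattern} and~\ref{thm:k})}\label{app:splits}

Both constructions use at most $\bar N=(\log_2T+2)^2$ trial plans. We take $\iota=\log(22\bar NAnQT^2/\delta)$, so that Theorem~\ref{thm:master} fails with probability at most $\delta/2$.

\subsection{Proof of Theorem~\ref{thm:pattern}}

Add the set $V_0=\emptyset$. Its class contains the constants and has $\Phi_{V_0}(B)=0$, so it accounts for the static regret. For each power of two $P\in[1,2T]$, keep only the largest $m$ with $\Phi_{V_m}(B)\leq P$. At most $\log_2T+2$ classes remain. Each original class $\Pi[V_m]$ is contained in a retained class whose value of $\Phi$ is at most $2\max\{1,\Phi_{V_m}(B)\}$. It therefore suffices to treat the retained classes.

For a retained set $V$, take a partition attaining $\Phi_V(B)$, and merge its pieces of cost zero into one piece. Put $d=\max\{1,d_V(Z)\}$ for each piece $Z$. As in the proof of Theorem~\ref{thm:adaptive}, at most $A+\max\{A,Q\}^d\leq e^{\iota d}$ policies represent $\Pi[V]$ on $Z$. Set $K_Z=3\iota d$ and $\eta_Z=\sqrt{K_Z/(A|Z|)}$. Then
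\[
g_Z=h_Z=\sqrt{3\iota A\,|Z|\,d}\leq\sqrt{3\iota A}\,B,
\]
where the merged piece uses $B\geq\sqrt T$. Use this plan as both the main plan and the only trial plan. The result is a split with parameters
\[
\Big(\sqrt{3\iota A}\,B,\ \ 2\sqrt{3\iota A}\,\big(\Phi_V(B)+\sqrt T\big)\Big).
\]
Theorem~\ref{thm:master} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:k}}

The classes $\Pi(S)$ are nested, so it suffices to consider powers of two. Define
\[
H=\big\lceil(SAT/B^2)^{1/(k+1)}\big\rceil,\qquad\psi=H^{(k-1)/2}\sqrt{SAT}.
\]
Considering the cases $H=1$ and $H>1$ shows that
\[
\psi=O\big(B+(SAT)^{k/(k+1)}B^{-(k-1)/(k+1)}\big).
\]
The claim is trivial when $\psi>T$, so we keep only those $S$ with $\psi\leq T$. Since $B^2\geq AT$, we have $H\leq\lceil\sqrt S\rceil\leq S$. Together with $\psi\leq T$, this gives $H^k\leq T$ and $S\leq T$. We construct an $(O(\iota B),O(\iota^2\psi))$-split for each such $S$.

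\paragraph{The main plan.}
Counting lists of edits gives $|\Pi(s)|\leq A+(1+nQT)^s\leq e^{\iota s}$ for all $s\geq1$. The main plan has a single piece, with policies $\Pi(S)$, $K=3\iota S$ and $\eta=\sqrt{K/(AT)}$. Its two costs both equal $\sqrt{3\iota SAT}$, so (S1) holds.

\paragraph{The trial plans.}
Place the cells independently and uniformly into $H$ buckets. Extend each read set to a $k$-tuple of cells in any fixed way, with repetitions allowed. The \emph{type} of a round is the resulting tuple of buckets in $[H]^k$.

Let $\ell$ be the power of two with $T/H^k\leq\ell<2T/H^k$. For $i=0,\dots,\log_2\ell$, trial plan $i$ cuts the rounds of each type, in order of arrival, into consecutive pieces of $2^i$ rounds. The last piece of a type may be shorter. These pieces can be identified online. Every piece has
\[
\calE_Z=\Pi(s),\qquad s=\lceil(2k+1)S/H+k\iota\rceil,\qquad K=3\iota s,\qquad\eta=\sqrt{K/(A\ell)}.
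\]
Since $H\leq S$, we have $K=O(\iota^2S/H)$. All pieces have the same learning cost
\[
g=\sqrt{A\ell K}=O\big(\iota\sqrt{SAT/H^{k+1}}\big)=O(\iota B).
\]
Their exploration costs are $h_Z=g|Z|/\ell\leq g$. In each plan these sum to $gT/\ell\leq gH^k=O(\iota\psi)$. This proves (S2).

\paragraph{The tiles.}
Fix a policy $u\in\Pi(S)$ of least loss, together with its list of edits. If $u$ is constant, take the list to be empty. The adversary is oblivious, so the list is independent of the buckets. By Lemma~\ref{lem:conc}(b), every bucket contains at most $2S/H+\iota$ cells that are ever edited. This holds for all buckets and all retained $S$ with probability at least $1-\bar NTe^{-\iota}\geq1-\delta/2$. Condition on such a choice of buckets.

Call a cell, or an edit to that cell, \emph{relevant} to a type $y$ if its bucket appears in $y$. Let $S_y$ be the number of edits relevant to $y$. A bucket appears in at most $kH^{k-1}$ types, so $\sum_yS_y\leq kH^{k-1}S$.

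Start with the pieces of the coarsest trial plan. There are at most $H^k+T/\ell\leq2H^k$ of them. Scan each one in time order and divide it into runs. Begin a new run at a round if more than $S/H$ relevant edits have occurred since the first round of the current run. Different cuts within a type are charged to disjoint sets of edits. So the number of runs is at most
\[
2H^k+\sum_y\frac{S_y}{S/H}\leq(k+2)H^k.
\]

On each run, $u$ agrees with a policy in $\Pi(s)$. This is immediate if $u$ is constant. Otherwise, at most $k(2S/H+\iota)$ edits set the relevant cells to their values in the first round of the run, and at most $S/H$ further edits follow $u$ through the run.

Each run is a disjoint union of at most $2(\log_2\ell+1)$ trial pieces, by the dyadic decomposition of an interval. These pieces fit $u$, and their total learning cost is $O(\iota H^kg)=O(\iota^2\psi)$. This proves (S3).

Theorem~\ref{thm:master} now gives $\Reg(\Pi(S))=\otil(B+\psi)$ for all $S$. The last claim of the theorem follows by taking $B=\sqrt{AT}$ and using $\SReg\leq\Reg(\Pi(1))$. \qed

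\end{document}
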